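\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\rT}{\mathrm{T}}
\newcommand{\jet}{\mathsf{j}}
\newcommand{\mom}{\mathsf{m}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Substructuring for $2m$th-order elliptic problems:\\ a polynomial barrier in three dimensions\\ and a polylogarithmic preconditioner}
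\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the polylogarithmic theory of iterative substructuring breaks down for elliptic problems of order $2m\ge4$ in dimension $d\ge3$, and we repair it. The finite element mesh is quasi-uniform of size $h$, and the subdomains are the cells of a quasi-uniform, shape-regular coarse mesh of size $H$. For the polyharmonic equation, discretized by standard conforming or nonconforming elements, every Neumann--Neumann, balancing, or BDDC preconditioner with boundedly many coarse unknowns per interior coarse face of codimension two has condition number at least $c(H/h)^{2m-2}$. This holds for every scaling and every choice of the coarse space, and the exponent is sharp. We then propose a variant of BDDC that averages during the back substitution instead of after it, with boundedly many coarse unknowns per subdomain. For elements whose vertex unknowns include all derivatives of order less than $m$, its condition number is at most $C(1+\log(H/h))^2$ for every $m$ if $d=2,3$, and is polylogarithmic for every $d$. The constant is independent of the number of subdomains and of coefficient jumps between them. For constant coefficients, auxiliary unknowns extend this bound to Morley, Jin--Wu, and $C^0$ interior penalty discretizations.
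\end{abstract}

\section{Introduction}
\label{Sec:Introduction}
Energies that involve derivatives of order $m\ge2$ are not confined to plates. Strain-gradient elasticity and several phase-field models lead to fourth- and sixth-order problems on three-dimensional domains, and conforming and nonconforming elements are available for such problems~\cite{HZ,JW,WSX,WX}. The resulting matrices have condition numbers of order $h^{-2m}$, so large computations depend on good parallel preconditioners.

Overlapping Schwarz preconditioners for fourth-order problems were analyzed in~\cite{Brenner,Zhang}. Park~\cite{Park} treated all orders and a large class of discretizations at once, and proved the bound $C(1+(H/\delta)^{2m-1})$ for subdomains of size $H$ and overlap $\delta$. For small overlap this is a high power of $H/h$, and heterogeneous coefficients are left open there. For second-order problems, iterative substructuring addresses both difficulties. Balancing domain decomposition~\cite{Mandel}, FETI-DP~\cite{FLLPR}, and balancing domain decomposition by constraints (BDDC)~\cite{Dohrmann} need no overlap. They attain the bound $C(1+\log(H/h))^2$ in two and three dimensions, with a few coarse unknowns per subdomain and regardless of coefficient jumps between subdomains~\cite{KWD,MDT,TW}. Polylogarithmic bounds are also known for planar fourth-order problems~\cite{BW,LMV,MT}; see~\cite{KKV} for recent work on plates. In three dimensions there are multilevel preconditioners for fourth-order problems, such as~\cite{Morley}, but we know of no substructuring theory for any $m\ge2$.

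In this paper, we show that the expected theorem is false for the existing methods, and we give a method for which it is true. We work with quasi-uniform meshes whose subdomains are the cells of a coarse mesh, and with discretizations that satisfy Assumption~\ref{Ass:FEM}. Our first result, Theorem~\ref{Thm:lower}, concerns constant coefficients, $m\ge2$, and $d\ge3$. Consider an interface preconditioner that is a sum of positive semidefinite matrices supported on the subdomain boundaries and an arbitrary coarse term. If the coarse term has rank at most $n$ per interior ridge (a subdomain edge when $d=3$), then
\begin{equation}
\label{intro_lower}
\kappa\ge c\left(\frac{H}{(1+n)^{1/(d-2)}\,h}\right)^{2m-2}.
\end{equation}
Thus neither deluxe scaling~\cite{DW} nor a bounded number of adaptively selected constraints~\cite{PD} gives a polylogarithmic bound. For the biharmonic equation in three dimensions the growth is at least $(H/h)^2$. Theorem~\ref{Thm:classical} shows that the exponent $2m-2$ is attained.

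Our second result, Theorem~\ref{Thm:upper}, concerns BDDC with a new operator that we call nested averaging. For elements whose vertex unknowns include all derivatives of order less than $m$, we prove
\begin{equation}
\label{intro_upper}
\kappa\le C\left(1+\log\frac Hh\right)^{2\min\{m,\lfloor d/2\rfloor\}}
\end{equation}
for all $m\ge1$ and $d\ge2$, uniformly in the number of subdomains and in subdomainwise constant coefficients. The exponent is $2$ in two and three dimensions. The coarse space has bounded dimension per subdomain, and an application takes one forward and one backward substitution per subdomain and one coarse solve. Corollary~\ref{Cor:general} extends the bound to other discretizations when the coefficient is constant.

The reason for~\eqref{intro_lower} is that $H^2$-functions have traces on sets of codimension two. In the existing methods, the contribution of a subdomain vanishes on the faces that do not belong to it. One such face ends at each interior ridge, so a contribution of moderate energy almost vanishes on the ridge as well. The whole trace on the ridge must then come from the coarse space. In the plane the ridges are points, and this is the corner effect that Le Tallec, Mandel, and Vidrascu~\cite{LMV} removed with finitely many coarse unknowns. In three dimensions that remedy is not available. Nested averaging first reconciles the subdomains on the edges, extends the change into each subdomain with minimal energy, and only then averages on the faces.

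Several ingredients are classical. The treatment of vertices, edges, and faces in turn goes back to wire basket methods; see~\cite{DSW}. Incomplete factorizations that follow this hierarchy appear in~\cite{HS}, and the block Cholesky form of BDDC in~\cite{LW}. A strong coupling between edges and faces also occurs in $H(\mathrm{curl})$, where it is handled by a change of basis~\cite{DW,Toselli}. From~\cite{Park} we take the aim of treating all orders at once and the use of local polynomials of degree $m-1$.

The paper proceeds as follows. Section~\ref{Sec:Model} describes the model problem and its discretizations, and Section~\ref{Sec:Sub} recalls the framework of substructuring. The lower bound is proved in Section~\ref{Sec:Lower}. Nested averaging is introduced in Section~\ref{Sec:Nested} and analyzed in Section~\ref{Sec:Convergence}. Section~\ref{Sec:Applications} treats specific elements, and Section~\ref{Sec:Conclusion} concludes. Two weighted estimates are proved in the appendix.

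\section{$2m$th-order elliptic problems}
\label{Sec:Model}
In this section, we fix the geometry and state our assumptions on the discretization.

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polyhedron. Let $\cT_H=\{\Omega_k\}_{k=1}^N$ be a conforming, shape-regular, quasi-uniform partition of $\Omega$ into simplices or parallelotopes, called subdomains, and let $\cT_h$ be a refinement with the same properties. The largest diameters are $H$ and $h$. Subdomains, elements, and element facets are regarded as closed sets. Given constants $\rho_k>0$ and $f\in L^2(\Omega)$, we seek $u\in H_0^m(\Omega)$ such that
\begin{equation}
\label{model}
\sum_{k=1}^N\rho_k\int_{\Omega_k}\nabla^mu:\nabla^mv\,dx=\int_\Omega fv\,dx\qquad\forall v\in H_0^m(\Omega).
\end{equation}

An \emph{entity} is a relatively open face of a subdomain, of any dimension from $0$ to $d-1$. It is \emph{interior} if it lies in $\Omega$; otherwise it lies in $\partial\Omega$. Entities of dimensions $d-1$ and $d-2$ are called \emph{faces} and \emph{ridges}. The interface $\Gamma$ is the union of the interior entities. We write $X^t=\{x\in\R^d:\dist(x,X)<t\}$.

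The constants in $\lesssim$, $\gtrsim$, and $\approx$ depend only on $m$, $d$, the shape regularity and quasi-uniformity of the two meshes, and the constants in the assumptions below. They do not depend on $h$, $H$, $N$, or the $\rho_k$.

\subsection{Finite element discretizations}
Let $\PP$ be the space of polynomials of degree at most $m-1$, with the norms
\[
[p]_x=\max_{|\alpha|\le m-1}h^{|\alpha|}|\partial^\alpha p(x)|.
\]
Note that $[p]_x\approx[p]_y$ if $|x-y|\lesssim h$.

We identify a finite element function with its vector $u=(u_i)$ of suitably scaled degrees of freedom. Each degree of freedom is attached to a point $x_i\in\overline\Omega$ and defines a linear functional $\sigma_i$ on $\PP$. Put $\sigma(p)=(\sigma_i(p))_i$ and $\cD(X)=\{i:x_i\in X\}$. A vector \emph{on $X$} is a vector indexed by $\cD(X)$, and ``$u=v$ on $X$'' refers to these entries. For $T\in\cT_h$ we set
\[
\|u\|_X^2=h^{d-2m}\sum_{i\in\cD(X)}u_i^2,\qquad
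|u|_T=\min_{p\in\PP}\|u-\sigma(p)\|_T,\qquad
|u|_k^2=\sum_{T\subset\Omega_k}|u|_T^2 .
\]
Let $V$ be the space of vectors on $\overline\Omega$ that vanish on $\partial\Omega$. The discrete form is
\[
a(u,v)=\sum_{k=1}^N\rho_ka_k(u,v),\qquad a_k=\sum_{T\subset\Omega_k}a_T,
\]
where $a_T$ is a symmetric bilinear form of vectors on $T$. We denote its matrix on $V$ by $A$.

\begin{assumption}
\label{Ass:FEM}
The following hold for all elements $T$, all element facets $e$, and all $p\in\PP$:
\begin{itemize}
\item[(i)] $\#\cD(T)\lesssim1$, and $|\sigma_i(p)|\lesssim[p]_{x_i}$ for every $i$.
\item[(ii)] $[p]_x\lesssim\max_{i\in\cD(e)}|\sigma_i(p)|$ for $x\in e$.
\item[(iii)] $a_T(u,u)\approx|u|_T^2$ for every vector $u$ on $T$.
\end{itemize}
\end{assumption}

In words, the kernel of each element matrix is $\PP$, and the unknowns on one facet determine a member of $\PP$. For the upper bounds we also use the following condition.

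\begin{assumption}
\label{Ass:Hermite}
The degrees of freedom attached to each vertex $x$ of $\cT_h$ include the scaled derivatives $h^{|\alpha|}\partial^\alpha u(x)$, $|\alpha|\le m-1$. We write $\jet_xu\in\PP$ for the polynomial that has these derivatives.
\end{assumption}

We record two consequences of Assumption~\ref{Ass:FEM}. Given $u$, let $p_T$ and $p_e$ minimize $\|u-\sigma(p)\|_T$ and $\|u-\sigma(p)\|_e$, respectively. Both depend linearly on $u$. If $e$ is a facet of $T$ and $x\in e$, then
\begin{equation}
\label{neighbors}
h^{d/2-m}[p_T-p_e]_x\lesssim\|\sigma(p_T-p_e)\|_e\le2|u|_T .
\end{equation}
Hence $h^{d/2-m}[p_T-p_{T'}]_x\lesssim|u|_T+|u|_{T'}$ when $T$ and $T'$ share $e$. If two elements at distance $\lesssim h$ lie in a convex subset of $\overline\Omega$, a generic segment between them crosses boundedly many elements, passing through facets. We then apply~\eqref{neighbors} along this chain.

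Next, let $\pi_x$ be the $L^2(B(x,h))$-orthogonal projection onto $\PP$. For $v\in H^m_{\mathrm{loc}}(\R^d)$, define the vector $Jv$ by $(Jv)_i=\sigma_i(\pi_{x_i}v)$. Then
\begin{equation}
\label{J}
Jp=\sigma(p)\quad(p\in\PP),\qquad
\|Jv\|_X\lesssim h^{-m}\|v\|_{L^2(X^h)},\qquad
\sum_{T\in\cT_h}|Jv|_T^2\lesssim|v|_{H^m(\R^d)}^2 .
\end{equation}
The second property follows from $[\pi_xv]_x\lesssim h^{-d/2}\|v\|_{L^2(B(x,h))}$. The third follows from the first two and the Bramble--Hilbert lemma on a ball of radius $2h$ containing $T^h$.

\section{Substructuring preconditioners}
\label{Sec:Sub}
In this section, we describe the class of methods covered by the lower bound, and we set up BDDC with a general averaging operator.

\subsection{Local corrections}
Let $S$ be the Schur complement of $A$ on $\Gamma$, so that $S^{-1}$ is the $\Gamma$-block of $A^{-1}$. If $M^{-1}$ is a symmetric positive definite preconditioner for $A$ and $B$ is its $\Gamma$-block, a comparison of Rayleigh quotients gives
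\begin{equation}
\label{block}
\kappa(BS)\le\kappa(M^{-1}A).
\end{equation}
We prove lower bounds for the left-hand side and upper bounds for the right-hand side.

\begin{definition}
\label{Def:reach}
A symmetric positive definite matrix $B$ on $\Gamma$ has \emph{reach} $\delta$ and \emph{coarse rank} $n_0$ if
\[
B=B_0+\sum_{k=1}^NB_k,
\]
where $\rank B_0\le n_0$, and each $B_k$, $k\ge1$, is symmetric positive semidefinite with zero $i$th row whenever $\dist(x_i,\Omega_k)>\delta$.
\end{definition}

In Neumann--Neumann methods and in BDDC, the local terms are $B_k=R_k^\rT D_kC_kD_k^\rT R_k$. Here $R_k$ restricts to $\partial\Omega_k$, $D_k$ is a scaling matrix, and $C_k$ is a positive semidefinite local solver~\cite{MDT,TW}. These methods have reach $0$ for every $D_k$, diagonal or not, and their coarse rank is the number of coarse unknowns. A balancing coarse correction with $n_0$ unknowns changes $\sum_{k\ge1}B_k$ by a matrix of rank at most $2n_0$, so it is covered too. Note that $B_0$ need not be local or semidefinite.

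\subsection{Coarse space}
Suppose that Assumptions~\ref{Ass:FEM} and~\ref{Ass:Hermite} hold. Let $W_k$ be the space of vectors on $\Omega_k$ that vanish on $\partial\Omega$. At an interior entity of dimension $0$, all degrees of freedom are declared \emph{primal}. For an interior entity $F$ of dimension $j\ge1$, choose Cartesian coordinates $(x',y)\in\R^j\times\R^{d-j}$ with $F\subset\{y=0\}$, and let $\cV(F)$ be the set of vertices of $\cT_h$ in $F$. The primal quantities of $F$ are the \emph{moments}
\begin{equation}
\label{moments}
\sum_{x\in\cV(F)}q(x')\,\partial_y^\beta(\jet_xw)(x),\qquad
q\text{ a polynomial},\quad \deg q+|\beta|\le m-1 .
\end{equation}
They span a space of dimension at most $\dim\PP$. For $m=1$ they are the usual edge and face averages, up to normalization.

Let $\tW\subset\prod_kW_k$ consist of those $w=(w_k)$ whose primal quantities agree between neighboring subdomains. Let $W_k^0\subset W_k$ consist of the vectors whose primal quantities vanish. We regard $V$ as a subspace of $\tW$ and extend $a$ by
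\[
\ta(w,w)=\sum_k\rho_ka_k(w_k,w_k),
\]
with matrix $\tA$. If $a_k(w_k,w_k)=0$, then $w_k=\sigma(p)$ for one polynomial $p$ by~\eqref{neighbors}, and $p=\jet_xw_k$ at each vertex $x$ of $\Omega_k$. Hence $a_k$ is positive definite on $W_k^0$ and $\ta$ is positive definite on $\tW$. The coarse space is the $\ta$-orthogonal complement of $\prod_kW_k^0$ in $\tW$. Its dimension is $\lesssim N$.

The following lemma is standard; see~\cite{MS}.

\begin{lemma}
\label{Lem:abstract}
Let $E\colon\tW\to V$ be linear, with $Eu=u$ for $u\in V$ and $a(Ew,Ew)\le C_E\,\ta(w,w)$ for $w\in\tW$. Then the eigenvalues of $E\tA^{-1}E^\rT A$ lie in $[1,C_E]$.
\end{lemma}
\begin{proof}
We have $r^\rT E\tA^{-1}E^\rT r=\sup_{w\in\tW}(r^\rT Ew)^2/\ta(w,w)$. This is at least $r^\rT A^{-1}r$, as we see by restricting to $w\in V$, and at most $C_E\,r^\rT A^{-1}r$.
\end{proof}

For $w\in\tW$, define the weighted average on an interior entity $F$ by
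\begin{equation}
\label{average}
\overline w=\sum_{\Omega_l\supset F}\omega_{F,l}\,w_l,\qquad
\omega_{F,l}=\rho_l\Big/\sum_{\Omega_k\supset F}\rho_k ,
\end{equation}
and put $\overline w=0$ on $\partial\Omega$. The \emph{classical averaging} is $E_{\mathrm{cl}}w=(w_k+\zeta_k)_k$, where $\zeta_k\in W_k$ has minimal energy subject to $\zeta_k=\overline w-w_k$ on $\partial\Omega_k$. The classical BDDC preconditioner is $M_{\mathrm{cl}}^{-1}=E_{\mathrm{cl}}\tA^{-1}E_{\mathrm{cl}}^\rT$. The interface values of $E_{\mathrm{cl}}w$ are supported on $\partial\Omega_k$ when $w\in W_k^0$. Since $\tW$ is the orthogonal sum of the $W_k^0$ and the coarse space, the $\Gamma$-block of $M_{\mathrm{cl}}^{-1}$ has reach $0$ and coarse rank $\lesssim N$.

\section{A lower bound for local corrections}
\label{Sec:Lower}
In this section, we prove~\eqref{intro_lower} under Assumption~\ref{Ass:FEM} alone. We place a load along a ridge and, for each adjacent subdomain, balance it by an opposite load that this subdomain cannot see.

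Let $D$ be a $(d-1)$-dimensional disc of radius $\delta\ge h$ in an interior face. For almost every $x\in D$ there is a unique element facet $e(x)$ containing $x$. Define
\[
P_Du=\frac1{|D|}\int_Dp_{e(x)}\,ds(x)\in\PP .
\]
This polynomial depends linearly on the entries of $u$ on $\overline\Gamma$ within distance $h$ of $D$. It equals $p$ if these entries are those of $\sigma(p)$.

\begin{lemma}
\label{Lem:discs}
Let $D$ and $D'$ be two such discs in a ball $B(y,C_1\delta)$, where $C_1\lesssim1$, and suppose that $B(y,(C_1+4)\delta)\subset\Omega$. Then
\[
|(P_Du-P_{D'}u)(y)|^2\lesssim\delta^{2m-d}\sum_{T\subset B(y,(C_1+4)\delta)}|u|_T^2,\qquad u\in V.
\]
\end{lemma}
\begin{proof}
Denote the sum by $\Sigma$. Let $g$ be the piecewise constant function with value $p_T(y)$ on $T$. For $|x-y|\lesssim\delta$, Taylor's formula gives $|p(y)|\lesssim(\delta/h)^{m-1}[p]_x$. So~\eqref{neighbors} yields
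\[
|p_T(y)-p_e(y)|\lesssim\delta^{m-1}h^{1-d/2}|u|_T
\]
for each element $T$ in the sum and each facet $e$ of $T$. This bounds the jumps of $g$. Let $\tilde g$ be a mollification of $g$ of radius $h$. Summing the jumps along chains of bounded length, we obtain
\[
\int_{B(y,C_1\delta)}|\nabla\tilde g|^2\,dx\lesssim\delta^{2m-2}\Sigma,\qquad
\int_{D\cup D'}|\tilde g(x)-p_{e(x)}(y)|^2\,ds\lesssim h\,\delta^{2m-2}\Sigma .
\]
By the first estimate and the trace and Poincar\'e inequalities, the squared difference of the means of $\tilde g$ over $D$ and $D'$ is $\lesssim\delta^{2-d}\delta^{2m-2}\Sigma$. By the second, the squared differences between these means and $(P_Du)(y)$, $(P_{D'}u)(y)$ are $\lesssim h\,\delta^{2m-1-d}\Sigma$. Since $h\le\delta$, the lemma follows.
\end{proof}

\begin{theorem}
\label{Thm:lower}
Suppose that the following conditions hold:
\begin{itemize}
\item $d\ge3$, $m\ge2$, all $\rho_k=1$, and the discretization satisfies Assumption~\ref{Ass:FEM}.
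\item $\cT_H$ has $N_R\ge1$ interior ridges.
\item $B$ has reach $\delta\ge h$ and coarse rank $nN_R$, where $n\ge0$.
\end{itemize}
Then
\[
\kappa(BS)\gtrsim\left(\frac{H}{(1+n)^{1/(d-2)}\,\delta}\right)^{2m-2}.
\]
In particular, the estimate holds with $\delta=h$ for all methods of reach $0$.
\end{theorem}
\begin{proof}
\emph{Step 1: Geometry.} Color the subdomains with $N_c\lesssim1$ colors so that intersecting subdomains have different colors. By shape regularity, there are pairwise disjoint balls in $\Omega$ of radius $\approx H$, centered at the barycenters of the interior ridges, with the following property. The ball of a ridge $R$ meets only subdomains that contain $R$, and within it $\cT_H$ is the product of $\R^{d-2}$ with a fan of planar sectors. The angles of these sectors are $\gtrsim1$ and less than $\pi$, so there are at least three of them.

Put $\ell=c_1H(1+n)^{-1/(d-2)}$ with a small constant $c_1$. On each interior ridge we can place $\gtrsim c_1^{2-d}(1+n)$ points $z_\nu$ such that the balls $B(z_\nu,2\ell)$ are disjoint and lie in the ball of that ridge. We fix $c_1$ so that the total number of points exceeds $(N_c+1)nN_R$. Let $R_\nu$ be the ridge containing $z_\nu$. We must show that $\kappa(BS)\gtrsim(\ell/\delta)^{2m-2}$, and we may assume that $\ell/\delta$ exceeds any fixed constant.

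Let $y\in R_\nu\cap B(z_\nu,\ell/2)$ and $\Omega_k\supset R_\nu$. Some face adjacent to $R_\nu$ does not belong to $\Omega_k$, and it makes an angle $\gtrsim1$ with $\Omega_k$. Hence, for a fixed $C_1\lesssim1$, this face contains a disc $D_k(y)\subset B(y,C_1\delta)$ of radius $\delta$ with
\begin{equation}
\label{invisible}
\dist(D_k(y),\Omega_k)>2\delta .
\end{equation}
Let $D(y)$ be any one of the discs $D_k(y)$. For each $\nu$, choose a set $Y_\nu\subset R_\nu\cap B(z_\nu,\ell/2)$ of exactly $n_*\approx(\ell/\delta)^{d-2}$ points such that the balls $B(y,(C_1+4)\delta)$ are disjoint. These balls lie in $B(z_\nu,3\ell/4)$.

\emph{Step 2: Loads.} We identify linear functionals of the interface values with vectors on $\Gamma$. For $\Omega_k\supset R_\nu$, set
\[
r_\nu(u)=\sum_{y\in Y_\nu}(P_{D(y)}u)(y),\qquad
r_{\nu,k}(u)=\sum_{y\in Y_\nu}(P_{D(y)}u-P_{D_k(y)}u)(y).
\]
For a coefficient vector $g=(g_\nu)$ and a color $b$, let
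\[
r=\sum_\nu g_\nu r_\nu,\qquad
r^b=\sum_\nu\ \sum_{\Omega_k\supset R_\nu\text{ of color }b}g_\nu r_{\nu,k}.
\]
The inner sum has at most one term. The conditions $B_0r=0$ and $B_0r^b=0$, $1\le b\le N_c$, amount to at most $(N_c+1)nN_R$ linear equations. We fix a solution $g$ of Euclidean norm one.

If $\Omega_k$ has color $b$, then $r$ and $r^b$ have the same entries within distance $\delta$ of $\Omega_k$. For the terms with $R_\nu\subset\Omega_k$ this follows from~\eqref{invisible}. The other terms are supported in $B(z_\nu,\ell)$, which is at distance at least $\ell>\delta$ from $\Omega_k$. Since $B_1,\dots,B_N$ are positive semidefinite, we obtain
\begin{equation}
\label{subadditive}
r^\rT Br=\sum_{b}\ \sum_{\Omega_k\text{ of color }b}(r^b)^\rT B_kr^b\le\sum_b(r^b)^\rT Br^b .
\end{equation}

\emph{Step 3: Energies.} For any load $s$ on $\Gamma$ we have $s^\rT S^{-1}s=\sup_{u\in V}s(u)^2/a(u,u)$. Lemma~\ref{Lem:discs} and the Cauchy--Schwarz inequality give
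\[
(r^b)^\rT S^{-1}r^b\lesssim n_*\,\delta^{2m-d}.
\]
Let $\varphi$ be a fixed smooth function supported in $B(0,3/2)$ and equal to $1$ on $B(0,1)$. Take $u=Jv$ with $v(x)=\sum_\nu g_\nu\varphi((x-z_\nu)/\ell)$. Then $u\in V$, $r(u)=n_*$, and $a(u,u)\lesssim\ell^{d-2m}$ by~\eqref{J}. Hence
\[
r^\rT S^{-1}r\gtrsim n_*^2\,\ell^{2m-d}.
\]
For every $s\ne0$, the quotient $s^\rT Bs/s^\rT S^{-1}s$ lies between the extreme eigenvalues of $BS$. Therefore~\eqref{subadditive} implies
\[
\kappa(BS)\ge\frac{r^\rT S^{-1}r}{\sum_b(r^b)^\rT S^{-1}r^b}\gtrsim n_*\left(\frac\ell\delta\right)^{2m-d}\approx\left(\frac\ell\delta\right)^{2m-2}.\qedhere
\]
\end{proof}

Theorem~\ref{Thm:lower} leaves two ways to achieve $\kappa\le\tau$ within Definition~\ref{Def:reach}. A method of reach $0$ needs
\[
1+n\gtrsim(H/h)^{d-2}\,\tau^{-(d-2)/(2m-2)}.
\]
For a fixed tolerance, the coarse space of an adaptive method is thus comparable in size to the set of all ridge unknowns. A method with bounded $n$ needs reach $\delta\gtrsim H\tau^{-1/(2m-2)}$. We follow the second way.

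\section{Nested averaging}
\label{Sec:Nested}
In this section, we define the new preconditioner under Assumptions~\ref{Ass:FEM} and~\ref{Ass:Hermite}, and show how to apply it.

Given $w\in\tW$, put $w^{(0)}=w$. For $j=1,\dots,d-1$, set $w_k^{(j)}=w_k^{(j-1)}+\zeta_k^{(j)}$, where $\zeta_k^{(j)}$ minimizes $a_k(\zeta,\zeta)$ over all $\zeta\in W_k^0$ such that
\begin{equation}
\label{nested}
\zeta=\begin{cases}
\overline{w^{(j-1)}}-w_k^{(j-1)}&\text{on the entities of dimension }j,\\
0&\text{on the entities of dimension less than }j.
\end{cases}
\end{equation}
The weights in~\eqref{average} are constant on each entity, so the prescribed values have zero moments and the minimization is feasible. By induction, $w^{(j)}$ belongs to $\tW$ and is single-valued on all entities of dimension at most $j$. We define
\begin{equation}
\label{preconditioner}
Ew=w^{(d-1)}\in V,\qquad M^{-1}=E\tA^{-1}E^\rT .
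\end{equation}
All corrections vanish if $w\in V$, so $E$ is a projection onto $V$. For $d=2$ we have $E=E_{\mathrm{cl}}$.

The minimizations in~\eqref{nested} need not be carried out separately. As in~\cite{LW}, change the basis on each entity, in the same way in all adjacent subdomains, so that a basis of the primal quantities is among the unknowns. Let block $0$ contain the primal unknowns, block $j$ the remaining unknowns on entities of dimension $j$, and block $d$ the unknowns interior to the subdomain. Eliminating the blocks in the order $d,d-1,\dots,1$ gives
\[
a_k(w,w)=\sum_{j=0}^d(U_kw)_j^\rT Z_{k,j}(U_kw)_j,\qquad
(U_kw)_j=w_j+\sum_{j'<j}U_{k,jj'}w_{j'},
\]
where $Z_{k,j}$ is positive definite for $j\ge1$. Thus $\tA=U^\rT ZU$. The matrix $Z$ is block diagonal, and consists of the blocks $\rho_kZ_{k,j}$, $j\ge1$, and the coarse matrix assembled from the $\rho_kZ_{k,0}$.

\begin{proposition}
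\label{Prop:cost}
We have $M^{-1}=QZ^{-1}Q^\rT$, where $u=Qy$ is computed as follows. Set $u_0=y_0$. For $j=1,\dots,d$, compute
\[
y_{k,j}-\sum_{j'<j}U_{k,jj'}u_{j'}
\]
in each subdomain, and let $u_j$ be the weighted average~\eqref{average} of the results, with no averaging for $j=d$.
\end{proposition}
\begin{proof}
Let $w=U^{-1}y$; we must show that $Ew=u$. The blocks $j'>j$ are unconstrained in~\eqref{nested}, so minimality gives $(U_k\zeta_k^{(j)})_{j'}=0$ for $j'>j$. Hence $(U_kw_k^{(j-1)})_j=y_{k,j}$. The blocks $j'<j$ of $w^{(j-1)}$ already have their final values, which are $u_{j'}$ by induction. So block $j$ of $w_k^{(j-1)}$ is the displayed vector, and step $j$ replaces it by the average if $j<d$.
\end{proof}

Thus $Q$ is a back substitution with an average after each interface block, and $Q^\rT$ is the corresponding forward substitution. One factorization per subdomain suffices. The price is the prescribed elimination order and $d-1$ exchanges between neighbors in each sweep.

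\section{Convergence analysis}
\label{Sec:Convergence}
In this section, we estimate the energy norm of $E$ under Assumptions~\ref{Ass:FEM} and~\ref{Ass:Hermite}. By scaling, we take $H=1$ in the lemmas and proofs. We write
\[
\Lambda=1+\log\frac Hh,\qquad
\Lambda_c=\begin{cases}\Lambda&\text{if $c$ is even and }c\le2m,\\1&\text{otherwise.}\end{cases}
\]
For an entity $F$ of a given subdomain $\Omega_k$, let $K_F$ be the union of the closures of those entities of $\Omega_k$ whose closures do not contain $F$. Then $K_F\cap\overline F=\partial F$, the relative boundary of $F$. The set $K_F$ contains all other entities of $\Omega_k$ of dimension at most $\dim F$, and it contains $\Omega_k\cap\partial\Omega$ if $F$ is interior.

Fix $c_0\approx1$, $c_0\le1/4$, such that the barycenter of $F$ is always at distance more than $3c_0$ from $K_F$. In Lemmas~\ref{Lem:moments} and~\ref{Lem:cutoff} and in the appendix we assume that $h\le h_0$, where $h_0\le c_0^2$ is a sufficiently small constant. We also fix a smooth function $\chi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

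For a vector $\xi$ on $X$, define the trace norm
\[
\tn{\xi}_X=\inf_{v\in H^m(\R^d)}\left(\|v\|_{H^m(\R^d)}+\|\xi-Jv\|_X\right).
\]
It does not increase when $X$ is replaced by a subset. We first compare it with the energy.

\begin{lemma}
\label{Lem:lift}
For every vector $w$ on $\Omega_k$,
\[
|w|_k\lesssim\tn{w}_{\Omega_k},\qquad\min_{p\in\PP}\tn{w-\sigma(p)}_{\Omega_k}\lesssim|w|_k .
\]
\end{lemma}
\begin{proof}
The first estimate follows from~\eqref{J} and $|\cdot|_k\lesssim\|\cdot\|_{\Omega_k}$. For the second, take a smooth partition of unity $\{\psi_T\}_{T\subset\Omega_k}$ on $\Omega_k$ with $\psi_T=0$ outside $T^h$ and $|\nabla^s\psi_T|\lesssim h^{-s}$ for $s\le m$. Let $g=\sum_T\psi_Tp_T$, where the $p_T$ are associated with $w$. On $T$ we have $g-p_T=\sum_{T'}\psi_{T'}(p_{T'}-p_T)$. Since $\Omega_k$ is convex, \eqref{neighbors} gives
\[
|g|_{H^m(\Omega_k)}^2+h^{-2m}\sum_{T\subset\Omega_k}\|g-p_T\|_{L^2(T)}^2\lesssim|w|_k^2 .
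\]
By the Bramble--Hilbert lemma and the Sobolev extension theorem, $g=v+p$ on $\Omega_k$ with $p\in\PP$ and $\|v\|_{H^m(\R^d)}\lesssim|w|_k$. Let $B_T\supset T^h$ be a ball of radius $2h$. Since $T$ contains a ball of radius $\approx h$, we have
\[
\|v+p-p_T\|_{L^2(B_T)}\lesssim\|g-p_T\|_{L^2(T)}+h^m|v|_{H^m(B_T)} .
\]
Moreover, $\|w-\sigma(p)-Jv\|_T\le|w|_T+\|J(v+p-p_T)\|_T$. Using~\eqref{J} and summing the squares over $T$, we get $\|w-\sigma(p)-Jv\|_{\Omega_k}\lesssim|w|_k$.
\end{proof}

Next, we study the moments. Let $F$ be an interior entity of dimension $j\ge1$ and codimension $c=d-j$. Let $\varphi(x')=\chi(2|x'-x'_F|/c_0)$, where $x_F$ is the barycenter of $F$. The vertices of $\cT_h$ in $\overline F$ are $h$-dense in $\overline F$ and are separated by distances $\gtrsim h$. Hence, for $h\le h_0$,
\begin{equation}
\label{Gram}
h^j\sum_{x\in\cV(F)}q(x')^2\approx h^j\sum_{x\in\cV(F)}\varphi(x')q(x')^2\approx\|q\|_{L^2(F)}^2,\qquad\deg q\le m-1 .
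\end{equation}
For a vector $\xi$ on $F$, let $P_\beta\xi$ be the least squares polynomial of degree at most $m-1-|\beta|$ for the values $\partial_y^\beta(\jet_x\xi)(x)$, $x\in\cV(F)$. The polynomials $P_\beta\xi$ and the moments~\eqref{moments} determine each other. With $\mu_{s,c}$ as in~\eqref{mu}, put
\[
\mom_F(\xi)^2=\sum_{|\beta|\le m-1}\mu_\beta^{-1}\|P_\beta\xi\|_{L^2(F)}^2,\qquad\mu_\beta=\mu_{m-|\beta|,c}(h).
\]

\begin{lemma}
\label{Lem:moments}
Let $F\subset\Omega_k$ be an interior entity of dimension $j\ge1$, and let $\xi$ be a vector on $\overline F$.
\begin{itemize}
\item[(a)] $\mom_F(\xi)\lesssim\tn{\xi}_{\overline F}$.
\item[(b)] $\tn{\sigma(p)}_{\overline F}\lesssim\mom_F(\sigma(p))$ for all $p\in\PP$.
\item[(c)] There is a vector $\zeta$ on $\Omega_k$ that vanishes on $K_F$, has the same moments on $F$ as $\xi$, and satisfies $\tn{\zeta}_{\Omega_k}\lesssim\mom_F(\xi)$.
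\end{itemize}
\end{lemma}
\begin{proof}
(a) Write $\xi=Jv+\epsilon$. The functional $v\mapsto\partial_y^\beta(\pi_xv)(x)$ annihilates the polynomials of degree less than $|\beta|$, so its square is $\lesssim h^{-d}|v|^2_{H^{|\beta|}(B(x,h))}$. By~\eqref{Gram} and Lemma~\ref{Lem:tube}(a),
\[
\|P_\beta Jv\|_{L^2(F)}^2\lesssim h^{-c}\int_{|y|<h}|\nabla^{|\beta|}v|^2\,dx\lesssim\mu_\beta\|v\|_{H^m(\R^d)}^2 .
\]
Also,
\[
\|P_\beta\epsilon\|_{L^2(F)}^2\lesssim h^{j-2|\beta|}\sum_{i\in\cD(F)}\epsilon_i^2=h^{2(m-|\beta|)-c}\|\epsilon\|_F^2\le\mu_\beta\|\epsilon\|_F^2 .
\]

(b) Let $\eta_\beta$ be given by Lemma~\ref{Lem:tube}(b). For polynomials $q_\beta(x')$ of degree less than $m$ and a smooth cutoff function $\psi(x')$ on the unit scale, we have
\begin{equation}
\label{ansatz}
v=\psi(x')\sum_{|\beta|\le m-1}q_\beta(x')\frac{y^\beta}{\beta!}\eta_\beta(y)
\quad\Longrightarrow\quad
\|v\|_{H^m(\R^d)}^2\lesssim\sum_\beta\mu_\beta^{-1}\|q_\beta\|_{L^2(F)}^2 .
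\end{equation}
Write $p=\sum_\beta q_\beta y^\beta/\beta!$, so that $P_\beta\sigma(p)=q_\beta$. Choose $\psi=1$ within distance $1$ of $F$. Then $v=p$ on $F^h$, so $Jv=\sigma(p)$ on $\overline F$.

(c) By~\eqref{Gram}, there are polynomials $q_\beta$ of degree at most $m-1-|\beta|$ such that $\varphi q_\beta$ has the least squares polynomial $P_\beta\xi$, and $\|q_\beta\|_{L^2(F)}\lesssim\|P_\beta\xi\|_{L^2(F)}$. Define $v$ by~\eqref{ansatz} with $\psi=\varphi$. Then $Jv=0$ on $K_F$, by the choice of $c_0$. Let $\zeta$ be $Jv$, except that $\jet_x\zeta$ is the Taylor polynomial of $v$ at each $x\in\cV(F)$. Since $\partial_y^\beta v(x',0)=\varphi q_\beta$, the vector $\zeta$ has the required moments.

All $\eta_\beta$ equal $1$ on $B(x,h)$ for $x\in\cV(F)$. Hence
\[
[\jet_x\zeta-\pi_xv]_x\lesssim h^m\|\nabla^mv\|_{L^\infty(B(x,h))}\lesssim h^m\sum_\beta\|q_\beta\|_{L^2(F)} .
\]
There are $\lesssim h^{-j}$ such vertices, so $\|\zeta-Jv\|_{\Omega_k}^2\lesssim h^c\sum_\beta\|q_\beta\|_{L^2(F)}^2$. This is $\lesssim\mom_F(\xi)^2$, because $\mu_\beta\lesssim h^{-c}$.
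\end{proof}

The next lemma explains the order of the steps in~\eqref{nested}. Isolating an entity costs at most a logarithm if the data vanish on its boundary, whereas the general bound is a power of $h$.

\begin{lemma}
\label{Lem:cutoff}
Let $F$ and $\xi$ be as in Lemma~\ref{Lem:moments}. There is a vector $\zeta$ on $\Omega_k$ with $\zeta=\xi$ on $F$ and $\zeta=0$ on $K_F$ such that
\begin{itemize}
\item[(a)] $\tn{\zeta}_{\Omega_k}\lesssim\Lambda_{d-j+1}\tn{\xi}_{\overline F}$ if $\xi=0$ on $\partial F$;
\item[(b)] $\tn{\zeta}_{\Omega_k}\lesssim h^{1-m}\tn{\xi}_{\overline F}$ if $m\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\xi=Jv+\epsilon$ with $\|v\|_{H^m(\R^d)}+\|\epsilon\|_{\overline F}\lesssim\tn{\xi}_{\overline F}$. After multiplying by a cutoff function that equals $1$ on $F^1$, we may assume that $v$ is supported in $F^2$. Let $d_F$, $d_K$, and $r$ be the distances to $\overline F$, $K_F$, and $\partial F$, and set
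\[
\mathcal N^2=\sum_{s=0}^m\int_{\R^d}\frac{|\nabla^{m-s}v|^2}{(r+h)^{2s}}\,dx .
\]
The sets $\overline F$ and $K_F$ are compact polyhedra with intersection $\partial F$, so $d_F+d_K\approx r$. The constants are uniform, as we see by mapping $\Omega_k$ to the reference cell.

Each distance function $\varrho$ has a regularization $\tilde\varrho\approx\varrho$ that is smooth where $\varrho>0$ and satisfies $|\nabla^s\tilde\varrho|\lesssim\varrho^{1-s}$~\cite[Chapter~VI, Theorem~2]{Stein}. With the convention $\chi(\infty)=0$, define
\[
\theta=\chi(\tilde d_F/\tilde d_K)\,\bigl(1-\chi(\tilde r/h)\bigr),
\]
and $\theta=0$ on $\partial F$. The first factor varies only where $d_F\approx d_K\approx r$. Hence $|\nabla^s\theta|\lesssim(r+h)^{-s}$ for $s\le m$, and $\|\theta v\|_{H^m(\R^d)}\lesssim\mathcal N$. Moreover, there is $C\lesssim1$ with the following property. If $r(x_i)\ge Ch$, then on $B(x_i,h)$ we have $\theta=1$ when $x_i\in F$, and $\theta=0$ when $x_i\in K_F$.

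Let $\zeta$ equal $\xi$ on $F$, zero on $K_F$, and $J(\theta v)$ elsewhere. The difference $\zeta-J(\theta v)$ equals $\epsilon+J((1-\theta)v)$ on $F$ and $-J(\theta v)$ on $K_F$. The terms with $J$ vanish unless $r(x_i)<Ch$. By~\eqref{J},
\[
\|\zeta-J(\theta v)\|_{\Omega_k}\lesssim\|\epsilon\|_F+h^{-m}\|v\|_{L^2(\{r<(C+1)h\})}\lesssim\|\epsilon\|_F+\mathcal N .
\]
Thus $\tn{\zeta}_{\Omega_k}\lesssim\|\epsilon\|_F+\mathcal N$, and it remains to bound $\mathcal N$. The set $\partial F$ is the union of boundedly many closed entities $G$ of codimension $d-j+1\ge2$, so it suffices to treat $r=\dist(\cdot,G)$.

In case (a) we have $Jv=-\epsilon$ on $G$, and Lemma~\ref{Lem:Hardy} gives the claim. In case (b), $G$ lies in an affine subspace of codimension two. For $s\ge2$, Lemma~\ref{Lem:tube}(a) gives
\begin{equation}
\label{codim2}
\int_{r<t}|\nabla^{m-s}v|^2\,dx\lesssim t^2\|v\|_{H^m(\R^d)}^2,\qquad t>0 .
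\end{equation}
Summing over $t=h,2h,4h,\dots$, we bound the $s$th term of $\mathcal N^2$ by a multiple of $h^{2-2s}\|v\|_{H^m(\R^d)}^2$. For $s\le1$ the weight is at most $h^{-2}\le h^{2-2m}$.
\end{proof}

We now apply these estimates to the difference of two neighboring components.

\begin{lemma}
\label{Lem:jump}
Let $F\subset\Omega_k\cap\Omega_l$ be an interior entity of dimension $j\ge1$. For $w\in\tW$, put $\xi=w_l-w_k$ on $\overline F$ and $\mathcal E=|w_k|_k+|w_l|_l$.
\begin{itemize}
\item[(a)] If $\xi=0$ on $\partial F$, there is $\zeta\in W_k^0$ with $\zeta=\xi$ on $F$, $\zeta=0$ on $K_F$, and $|\zeta|_k\lesssim\Lambda_{d-j+1}\mathcal E$.
\item[(b)] If $m\ge2$, there is $\zeta\in W_k$ with $\zeta=\xi$ on $F$, $\zeta=0$ on $\partial\Omega_k\setminus F$, and $|\zeta|_k\lesssim h^{1-m}\mathcal E$.
\end{itemize}
\end{lemma}
\begin{proof}
The moments of $\xi$ on $F$ vanish, because $w\in\tW$. Suppose first that $h>h_0$. At a corner $x$ of $\overline F$ we have $\jet_xw_k=\jet_xw_l=:p$. Each subdomain has boundedly many elements, so~\eqref{neighbors} gives $\|w_k-\sigma(p)\|_{\Omega_k}\lesssim|w_k|_k$, and likewise for $l$. Hence $\|\xi\|_F\lesssim\mathcal E$, and extension by zero proves both claims.

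Now let $h\le h_0$. By Lemma~\ref{Lem:lift}, there is $p\in\PP$ with $\tn{\xi-\sigma(p)}_{\overline F}\lesssim\mathcal E$. Lemma~\ref{Lem:moments}(a,b) gives
\[
\tn{\sigma(p)}_{\overline F}\lesssim\mom_F(\sigma(p))=\mom_F(\xi-\sigma(p))\lesssim\mathcal E .
\]
Therefore $\tn{\xi}_{\overline F}\lesssim\mathcal E$.

For (a), start from the vector $\zeta$ of Lemma~\ref{Lem:cutoff}(a). Its primal quantities can be nonzero only on entities $F'\ne F$ of $\Omega_k$ with $F\subset\overline{F'}$. We go through these in order of increasing dimension, and each time subtract the vector of Lemma~\ref{Lem:moments}(c) that has the current moments on $F'$. This changes nothing on $K_{F'}$, which contains $F$, $K_F$, and the entities already treated. By Lemma~\ref{Lem:moments}(a,c), each of these boundedly many steps increases $\tn{\zeta}_{\Omega_k}$ by at most a constant factor. Lemma~\ref{Lem:lift} then bounds $|\zeta|_k$.

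For (b) with $j=d-1$, we have $K_F=\partial\Omega_k\setminus F$, and Lemma~\ref{Lem:cutoff}(b) applies. For $j\le d-2$, extend $\xi$ by zero. Writing $\xi=Jv+\epsilon$ and using~\eqref{J} and~\eqref{codim2} with $G=\overline F$, $s=m$, and $t=h$, we obtain $\|\xi\|_F\lesssim h^{1-m}\tn{\xi}_{\overline F}$.
\end{proof}

\begin{theorem}
\label{Thm:upper}
Suppose that the following conditions hold:
\begin{itemize}
\item $m\ge1$, $d\ge2$, and the coefficients $\rho_k>0$ are arbitrary.
\item The discretization satisfies Assumptions~\ref{Ass:FEM} and~\ref{Ass:Hermite}.
\end{itemize}
Then the preconditioner~\eqref{preconditioner} satisfies
\[
\kappa(M^{-1}A)\lesssim\left(1+\log\frac Hh\right)^{2\min\{m,\lfloor d/2\rfloor\}} .
\]
In particular, $\kappa(M^{-1}A)\lesssim(1+\log(H/h))^2$ for every $m$ if $d=2$ or $d=3$.
\end{theorem}
\begin{proof}
Consider step $j$ of the averaging, and write $v=w^{(j-1)}$. On an interior entity $F\subset\Omega_k$ of dimension $j$ we have
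\[
\overline v-v_k=\sum_{\Omega_l\supset F,\ l\ne k}\omega_{F,l}(v_l-v_k).
\]
Since $v$ is single-valued on $\partial F$, Lemma~\ref{Lem:jump}(a) provides an extension $\zeta_{F,l}\in W_k^0$ of each difference $v_l-v_k$. The sum $\sum_{F,l}\omega_{F,l}\zeta_{F,l}$ has boundedly many terms and satisfies~\eqref{nested}. The weights obey $\rho_k\omega_{F,l}^2\le\min\{\rho_k,\rho_l\}$. By the minimality of $\zeta_k^{(j)}$,
\[
\rho_ka_k(\zeta_k^{(j)},\zeta_k^{(j)})\lesssim\Lambda_{d-j+1}^2\sum_{F,l}\left(\rho_k|v_k|_k^2+\rho_l|v_l|_l^2\right).
\]
Summing over $k$ yields
\[
\ta(w^{(j)},w^{(j)})\lesssim\Lambda_{d-j+1}^2\,\ta(w^{(j-1)},w^{(j-1)}).
\]
As $j$ runs from $1$ to $d-1$, the index $d-j+1$ runs through $2,\dots,d$. Exactly $\min\{m,\lfloor d/2\rfloor\}$ of these integers are even and at most $2m$. Lemma~\ref{Lem:abstract} completes the proof.
\end{proof}

For $d=2$, Theorem~\ref{Thm:upper} is a statement about classical BDDC, and it extends the planar theory to all orders. For $d\ge3$, the same lemmas determine the exact order of the classical method.

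\begin{theorem}
\label{Thm:classical}
Let $m\ge2$ and $d\ge3$, and suppose that Assumptions~\ref{Ass:FEM} and~\ref{Ass:Hermite} hold. Then $\kappa(M_{\mathrm{cl}}^{-1}A)\lesssim(H/h)^{2m-2}$. If all $\rho_k=1$ and the number of interior ridges is $\gtrsim N$, then
\[
\kappa(M_{\mathrm{cl}}^{-1}A)\approx(H/h)^{2m-2}.
\]
\end{theorem}
\begin{proof}
For the upper bound, repeat one step of the preceding proof with $v=w$, summing over the interior entities of all positive dimensions and using Lemma~\ref{Lem:jump}(b). The lower bound follows from~\eqref{block} and Theorem~\ref{Thm:lower} with $\delta=h$ and $n\lesssim1$.
\end{proof}

\begin{remark}
\label{Rem:FETI}
Let $\mathcal B$ be a jump operator on $\tW$ with kernel $V$. For any projection $E$ of $\tW$ onto $V$, there is a map $\mathcal B_D^\rT$ on the range of $\mathcal B$ with $\mathcal B_D^\rT\mathcal B=I-E$. The FETI-DP operator $\mathcal B_D\tA\mathcal B_D^\rT\mathcal B\tA^{-1}\mathcal B^\rT$ then has the same eigenvalues as $E\tA^{-1}E^\rT A$, except possibly for the eigenvalue $1$~\cite{MS}. Thus Theorem~\ref{Thm:upper} also holds for FETI-DP with nested averaging. In the second case of Theorem~\ref{Thm:classical}, the largest eigenvalue of classical FETI-DP is $\approx(H/h)^{2m-2}$.
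\end{remark}

\section{Applications}
\label{Sec:Applications}
In this section, we check the assumptions for specific discretizations, including the four considered in~\cite{Park}.

Let $a_T(u,u)=|u|_{H^m(T)}^2$ on a polynomial shape space containing $\PP$, and scale the degrees of freedom so that $\|u\|_{L^2(T)}^2\approx h^d\sum_{i\in\cD(T)}u_i^2$. Then Assumption~\ref{Ass:FEM}(i) is immediate. Assumption~\ref{Ass:FEM}(iii) follows from the inverse inequality and the Bramble--Hilbert lemma. Only (ii) depends on the element.

\subsection{Hermite-type elements}
Assumption~\ref{Ass:Hermite} implies (ii), because each facet contains a vertex. It holds for the $H^m$-conforming tensor product Hermite elements on rectangular grids~\cite{HZ}, whose vertex unknowns are the derivatives $\partial^\alpha u$ with $\max_i\alpha_i\le m-1$. These exist for all $m$ and $d$, and include the Bogner--Fox--Schmit element. It also holds for the nonconforming Adini element in any dimension~\cite{WSX}, whose unknowns are the vertex values and gradients. Theorems~\ref{Thm:lower}, \ref{Thm:upper}, and~\ref{Thm:classical} apply to all of these.

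For example, consider the clamped biharmonic problem on a cube that is divided into at least eight equal subcubes, with tricubic Hermite or Adini elements. Classical BDDC has condition number $\approx(H/h)^2$. With the same coarse space and the same local matrices, nested averaging gives $\lesssim(1+\log(H/h))^2$.

\subsection{Other nonconforming elements and interior penalty methods}
For the three-dimensional Morley element~\cite{WX}, a facet carries three edge means and the mean of the normal derivative. These determine an affine function. For the Adini-type sixth-order element of Jin and Wu~\cite{JW}, the values and gradients at the vertices of a facet determine a quadratic polynomial up to a multiple of the squared normal coordinate, and the second normal derivative fixes this multiple. Hence (ii) holds for both, and Theorem~\ref{Thm:lower} applies in three dimensions. Neither element satisfies Assumption~\ref{Ass:Hermite}.

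For constant coefficients, the missing unknowns can be added in the preconditioner, in the manner of the auxiliary space method~\cite{Xu}. We need only Assumption~\ref{Ass:FEM}(i) and the equivalence
\begin{equation}
\label{broken}
a(u,u)\approx\min_{q_T\in\PP}\left\{\sum_T\|u-\sigma(q_T)\|_T^2+h^{d-2m}\sum_e[q_T-q_{T'}]_{x_e}^2\right\},\qquad u\in V.
\end{equation}
Here $x_e$ is the barycenter of the facet $e$, the elements $T$ and $T'$ are adjacent to $e$, and $q_{T'}=0$ if $e\subset\partial\Omega$. By~\eqref{neighbors}, Assumption~\ref{Ass:FEM} with all $\rho_k=1$ implies~\eqref{broken}.

The fourth-order $C^0$ interior penalty method~\cite{BS} with a fixed, sufficiently large penalty also satisfies~\eqref{broken}. Its energy is equivalent to the sum of the terms $|u|_{H^2(T)}^2$ and of $h^{-1}$ times the squared $L^2(e)$-norms of the jumps of the normal derivative. Inverse estimates bound this sum by the right-hand side of~\eqref{broken}. For the converse, take $q_T$ to be the best affine approximation of $u$ on $T$, and use the continuity of $u$.

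\begin{corollary}
\label{Cor:general}
Suppose that Assumption~\ref{Ass:FEM}(i) holds and that the symmetric form $a$ satisfies~\eqref{broken}. Add the unknowns of Assumption~\ref{Ass:Hermite} at every vertex of $\cT_h$. Let $M_+^{-1}$ be the preconditioner~\eqref{preconditioner} for the form $a_+(u_+,u_+)=\sum_T|u_+|_T^2$ on the enlarged space $V_+$, and let $\Pi\colon V_+\to V$ discard the added unknowns. Then
\[
\kappa(\Pi M_+^{-1}\Pi^\rT A)\lesssim\left(1+\log\frac Hh\right)^{2\min\{m,\lfloor d/2\rfloor\}} .
\]
\end{corollary}
\begin{proof}
The enlarged discretization satisfies Assumptions~\ref{Ass:FEM} and~\ref{Ass:Hermite}. Given $u_+\in V_+$, take $q_T$ in~\eqref{broken} to be its polynomials $p_T$. Then~\eqref{neighbors} gives $a(\Pi u_+,\Pi u_+)\lesssim a_+(u_+,u_+)$.

Conversely, let $u\in V$, with minimizers $q_T$ in~\eqref{broken}. Extend $u$ by $\jet_xu_+=q_T$ for some $T\ni x$ at interior vertices, and by zero at boundary vertices. The elements around an interior vertex are connected through facets containing it. Each element at a boundary vertex is connected in this way to a boundary facet. Hence $a_+(u_+,u_+)\lesssim a(u,u)$.

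These two estimates show that $A^{-1}$ and $\Pi A_+^{-1}\Pi^\rT$ are spectrally equivalent, where $A_+$ is the matrix of $a_+$. The claim now follows from Theorem~\ref{Thm:upper}.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}
We proved that substructuring with corrections confined to the subdomain boundaries cannot have a polylogarithmic condition number for $m\ge2$ and $d\ge3$, unless the coarse space is almost as large as the set of all ridge unknowns. The obstruction lies in the averaging. When the averages are taken dimension by dimension during the back substitution, the bound $C(1+\log(H/h))^2$ holds in three dimensions for Hermite-type elements of every order, with a small coarse space and arbitrary jumps between subdomains.

Some questions remain open. Our results concern condition numbers, and we have not tested the method numerically. We have not proved robustness to arbitrary jumps without Assumption~\ref{Ass:Hermite}; for the Morley element, two subdomains that touch at a point share no unknown. We do not know whether the exponent in Theorem~\ref{Thm:upper} can be lowered to $2$ when $d\ge4$ and $m\ge2$. Finally, it would be useful to extend the analysis to the irregular subdomains produced by mesh partitioners.

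\appendix
\section{Trace and Hardy inequalities for $H^m$-functions}
In this appendix, we prove the two weighted estimates used in Section~\ref{Sec:Convergence}, keeping the notation of that section. Both are variants of classical inequalities. For integers $s,c\ge1$ and $0<t\le1$, put
\begin{equation}
\label{mu}
\mu_{s,c}(t)=\begin{cases}1,&2s>c,\\1+\log(1/t),&2s=c,\\t^{2s-c},&2s<c.\end{cases}
\end{equation}
In all cases $t^{2s-c}\le\mu_{s,c}(t)\lesssim t^{-c}$.

\begin{lemma}
\label{Lem:tube}
Write $x=(x',y)\in\R^{d-c}\times\R^c$, and let $1\le s\le m$.
\begin{itemize}
\item[(a)] For $g\in H^s(\R^d)$ and $0<t\le1$,
\[
t^{-c}\int_{|y|<t}g^2\,dx\lesssim\mu_{s,c}(t)\|g\|_{H^s(\R^d)}^2 .
\]
\item[(b)] For $|\beta|=m-s$, there is a smooth function $\eta_\beta$ on $\R^c$ that equals $1$ for $|y|\le h$, vanishes for $|y|\ge c_0$, and satisfies $\|y^\beta\eta_\beta\|_{H^m(\R^c)}^2\lesssim1/\mu_{s,c}(h)$.
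\end{itemize}
\end{lemma}
\begin{proof}
(a) By integration in $x'$, it suffices to consider functions on $\R^c$. Split $g=g_1+g_2$, where $g_1$ contains the frequencies $|\xi|\le1/t$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\|g_1\|_{L^\infty}^2\lesssim\|g\|_{H^s}^2\int_{|\xi|\le1/t}\frac{d\xi}{(1+|\xi|^2)^s}\lesssim\mu_{s,c}(t)\|g\|_{H^s}^2,\qquad
t^{-c}\|g_2\|_{L^2}^2\lesssim t^{2s-c}\|g\|_{H^s}^2 .
\]

(b) By the Friedrichs inequality, it suffices to estimate the derivatives of order $m$. If $2s>c$, take $\eta_\beta=\chi(2|y|/c_0)$. If $2s<c$, take $\eta_\beta=\chi(|y|/h)$; scaling gives the bound $h^{c-2s}$. If $2s=c$, take
\[
\eta_\beta=\chi\left(1+\frac{\log(|y|/h)}{\log(c_0/h)}\right).
\]
Since $|\beta|<m$, at least one derivative falls on $\eta_\beta$ in every nonzero term of $\nabla^m(y^\beta\eta_\beta)$. This tensor is therefore supported in $h\le|y|\le c_0$ and is $\lesssim\Lambda^{-1}|y|^{-s}$. Its squared $L^2$-norm is $\lesssim\Lambda^{-1}$.
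\end{proof}

\begin{lemma}
\label{Lem:Hardy}
Let $G$ be the closure of an entity of codimension $c\ge2$, and let $r=\dist(\cdot,G)$. If $v\in H^m(\R^d)$ and $r\lesssim1$ on the support of $v$, then
\[
\sum_{s=0}^m\int_{\R^d}\frac{|\nabla^{m-s}v|^2}{(r+h)^{2s}}\,dx\lesssim\Lambda_c^2\left(|v|_{H^m(\R^d)}^2+\|Jv\|_G^2\right).
\]
\end{lemma}
\begin{proof}
Let $I_s$ be the $s$th integral, and let $\mathcal R$ be the expression in parentheses. Put $f_s=|\nabla^{m-s}v|$, so that $|\nabla f_s|\le f_{s-1}$ for $s\ge1$. We treat three regions.

\emph{The region $r<4h$.} It is covered with bounded overlap by the balls $B_x=B(x,5h)$, where $x$ is a vertex of $\cT_h$ in $G$. By the Bramble--Hilbert lemma,
\[
h^{-2s}\int_{B_x}f_s^2\lesssim|v|_{H^m(B_x)}^2+h^{d-2m}[\pi_xv]_x^2 .
\]
Assumption~\ref{Ass:Hermite} gives $\pi_xv=\jet_xJv$. Hence this region contributes $\lesssim\mathcal R$ to $I_s$.

\emph{The cylinder over $G$.} Choose coordinates with $G\subset\{y=0\}$, and put
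\[
C_s=\int_{G\times\{|y|>h\}}f_s^2\,|y|^{-2s}\,dx .
\]
Let $s\ge1$ and $b=c-2s$. For $x'\in G$ and a unit vector $\vartheta\in\R^c$, set $\phi(\tau)=f_s(x',he^\tau\vartheta)$. Then $C_s$ is the integral of $h^b\int_0^\infty\phi^2e^{b\tau}\,d\tau$ over $x'$ and $\vartheta$. The same expression with $\phi'$ in place of $\phi$ is at most $C_{s-1}$. If $b\ne0$, the identity
\[
b\int_0^\infty\phi^2e^{b\tau}\,d\tau=-\phi(0)^2-2\int_0^\infty\phi\phi'e^{b\tau}\,d\tau
\]
and the estimate $\phi(0)^2\lesssim\int_0^1(\phi^2+\phi'^2)\,d\tau$ give
\[
\int_0^\infty\phi^2e^{b\tau}\,d\tau\lesssim\int_0^\infty\phi'^2e^{b\tau}\,d\tau+\int_0^1\phi^2\,d\tau .
\]
The last term comes from the region $r<4h$, so $C_s\lesssim C_{s-1}+\mathcal R$. If $b=0$, we use that $\phi$ vanishes beyond a constant multiple of $\Lambda$. The one-dimensional Friedrichs inequality then gives $C_s\lesssim\Lambda^2C_{s-1}$. The case $b=0$ occurs for at most one $s$, and only if $\Lambda_c=\Lambda$. Since $C_0\le\mathcal R$, we conclude that $C_s\lesssim\Lambda_c^2\mathcal R$ for all $s$. If $G$ is a point, the proof is complete.

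\emph{The remaining region.} Cover the part of the support of $v$ where $r\ge4h$, with bounded overlap, by balls $B=B(x,\varepsilon t)$ centered in it. Here $t=r(x)$, and $\varepsilon$ is a small constant. From $x=(x',y)$, move a distance $t$ in the direction of $y$, or in any normal direction if $y=0$. Then move parallel to $G$, by a distance $\lesssim t$, to a point $x^*$ such that $B^*=B(x^*,\varepsilon t)$ lies in $G\times\{|y|>h\}$. This is possible because $G$ is convex, its diameter and relative inradius are $\approx1$, and $t\lesssim1$.

We have $r\approx t$ on the $\varepsilon t$-neighborhood $\mathcal U$ of this path. The Poincar\'e inequality along a chain of boundedly many balls gives
\[
\int_Bf_s^2\lesssim\int_{B^*}f_s^2+t^2\int_{\mathcal U}f_{s-1}^2 .
\]
The sets $\mathcal U$ have bounded overlap, since $z\in\mathcal U$ forces $t\approx r(z)$ and $|x-z|\lesssim r(z)$. Multiplying by $t^{-2s}$ and summing over the balls, we obtain $I_s\lesssim\mathcal R+C_s+I_{s-1}$. As $I_0\le\mathcal R$, the lemma follows by induction on $s$.
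\end{proof}

\end{document}
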